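Claude

*Autonomous unpublished manuscript*

Research Note

# Finding MAPs on worst-case graphs is NP-hard for almost all fixed-precision tables

## Abstract

Finding the maximum a-posteriori probability (MAP) instantiation of a belief network is NP-hard even without evidence. Shimony's proof of this fact uses carefully chosen probability tables. We show that the graph alone can carry the hardness. Fix a finite set $Q$ of rational probabilities, and let every table entry of a binary network be drawn independently from $Q$ after the graph has been chosen. If $Q\subseteq\{p,1-p\}$ for some $p$, a greedy pass finds a MAP. For every other $Q$, we give a reduction from satisfiability that outputs only a graph and a threshold, and is correct for all but an exponentially small fraction of the tables. The graphs have depth at most 3 and degree bounded in terms of $Q$. Hence, unless NP = RP, no polynomial-time algorithm finds a MAP for even an inverse-polynomial fraction of the tables of every such graph. The same holds for approximation within some exponential factor. With depth at most 4, the reduction extends to entries that are uniform on any interval not centered at 1/2, or Beta$(\alpha,\beta)$ with $\alpha\ne\beta$. The uniform distribution on $[0,1]$ remains open.

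*Keywords.* Probabilistic reasoning; Explanation; Complexity; Random parameters; Semirandom instances

## 1. Introduction

A belief network has a qualitative part, its graph, and a quantitative part, its probability tables. Shimony [16] proved that finding the MAP instantiation of all the variables (also called the most probable explanation) is NP-hard, even with empty evidence and with in-degree and out-degree 2. His reduction from vertex cover uses only the probabilities $0,\frac14,\frac12,\frac34,1$, but it matters where each one is placed. Root priors charge for the vertices in the cover, OR and AND nodes check the edges, and "probability drain" nodes punish a failed check. That paper asks how far the graph can be restricted while the problem stays hard. We ask how much control over the tables can be given up.

Later work strengthened the result in several directions (see [14] for a survey). Approximating the MAP is NP-hard [1], even with bounded probabilities [2]. The partial MAP problem stays hard with parameters close to 1/2 [15]. In all these results the reduction still chooses the numbers. For constraint satisfaction, Feige and Jozeph [8] showed that the graph can be fixed in advance, so that the signs of the literals carry the whole instance. Our question is the opposite one.

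The closest earlier work is that of Gamarnik, Goldberg and Weber [10], who study optimization on worst-case graphs with independent random potentials. They give approximation schemes when the interactions are weak relative to the degree. They also prove that maximum weight independent set remains hard to approximate with random exponential weights. There, however, only the vertex weights are random, and the edge potentials are the usual hard constraints. Worst-case structure with random signs is also the semirandom model of constraint satisfaction [7,11], which is known mainly for its algorithms on sufficiently dense instances. Such algorithms have suggested that hardness requires the structure and the signs to be chosen together [4].

We show that a reduction need not choose any table entry at all. Every entry may be drawn independently from one fixed distribution, after the graph has been built. We classify the finitely supported distributions completely, and also treat several continuous families. In particular, the problem stays NP-hard when Shimony's five probabilities are scattered over the tables at random. We know of no earlier NP-hardness result for MAP in which all the parameters are independent and identically distributed. Our degree bound depends on the distribution, and we show that it must.

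Sections 2 and 3 define the model and state the theorem, and Section 4 proves it. Section 5 derives the consequences for algorithms, obtains in-degree 2 when roots may have more states, and treats Markov networks.

## 2. Bayesian belief networks with random tables

Let $G$ be a directed acyclic graph (DAG) on $n$ binary nodes, with states T and F. Write $\pi(v)$ for the parents of $v$. As in [16], the *depth* of $G$ is the largest number of nodes on a directed path. The table of $v$ has one *entry* $\theta_{v,y}=P(v=T\mid \pi(v)=y)$ for each instantiation $y$ of $\pi(v)$. The network defines the distribution

$$P(x)=\prod_v P(x_v\mid x_{\pi(v)}).$$

Fix a probability measure $\mu$ on $[0,1]$. The tables are *$\mu$-random* if all entries, including those of the roots, are independent with law $\mu$. We use $\Pr$ and $\mathbb E$ for this randomness, and reserve $P$ for the network's own distribution.

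Let $S$ be the closed support of $\mu$, and put

$$a=\min S,\qquad b=\max S,\qquad s(p)=\max(p,1-p),\qquad t=\max(b,1-a).$$

Thus $t$ is the largest factor that a node can contribute to $P(x)$. The *cost* of node $v$ in instantiation $x$ is

$$\ln t-\ln P(x_v\mid x_{\pi(v)})\in[0,\infty].$$

If OPT denotes the least total cost of an instantiation, then

$$\max_x P(x)=t^n e^{-\mathrm{OPT}}. \tag{1}$$

A node is set *greedily* if it takes its more probable state given its parents. It then costs at most $\ln 2<1$. For fixed states of the parents, the greedy cost has the law of

$$X=\ln\bigl(t/s(\theta)\bigr),\qquad \theta\sim\mu .$$

By the definition of $t$, we have $\Pr(X<c)>0$ for every $c>0$.

Call $\mu$ *trivial* if $S\subseteq\{p,1-p\}$ for some $p$. In that case $X=0$, and setting the nodes greedily in topological order gives a MAP. If $\mu$ is nontrivial, then $\mathbb EX>0$.

## 3. MAP problems

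The problem RMAPBNET($\mu$) is to find a MAP, with empty evidence, in a network with an arbitrary graph and $\mu$-random tables. The algorithm sees the tables, but whoever chooses the graph does not.

We consider four conditions on $\mu$:

- **(A)** $\frac12\notin S$.
- **(B)** $a+b\neq1$.
- **(C)** $t$ is an isolated point of the set $s(S)$.
- **(D)** As $c\to0$, we have $\mu[0,c]\sim\kappa_0c^{\alpha}$ and $\mu[1-c,1]\sim\kappa_1c^{\beta}$, for positive constants $\kappa_0,\kappa_1,\alpha,\beta$ with $\alpha\ne\beta$.

Every finitely supported $\mu$ satisfies (C). The uniform distribution on an interval not centered at $\frac12$ satisfies (B). The Beta$(\alpha,\beta)$ distribution with $\alpha\neq\beta$ satisfies (D).

**Theorem.** *Let $\mu$ be nontrivial and satisfy at least one of (A)–(D). There are constants $\Delta$ and $\varepsilon>0$, and a deterministic polynomial-time algorithm, with the following property. Given a 3-CNF formula $\phi$, the algorithm outputs a positive rational $\tau$ and a DAG on $n\ge|\phi|$ nodes, with in-degree and out-degree at most $\Delta$. With probability at least $1-e^{-\varepsilon n}$ over $\mu$-random tables,*

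$$\max_xP(x)\ \ge\ e^{\varepsilon n}\,\tau\quad\text{if $\phi$ is satisfiable,}$$

$$\max_xP(x)\ \le\ e^{-\varepsilon n}\,\tau\quad\text{if $\phi$ is unsatisfiable.}$$

*The depth is at most 3 under (A), (B) or (C), and at most 4 under (D).*

Since the in-degree is bounded, these networks have $O(n)$ entries.

Note that $\mu$ may be symmetric about $\frac12$. In that case, exchanging T and F at any node preserves the law of the tables, so all $2^n$ instantiations are equally likely to be a MAP. No state of any node can then have a meaning, such as "this vertex is in the cover", that is fixed in advance.

## 4. RMAPBNET is NP-hard: proof

We reduce from a gap version of vertex cover. We first give the transformation in terms of two gadgets, then construct the gadgets, and finally assemble the proof.

### 4.1. Definition of gap vertex cover

Let $\mathrm{vc}(H)$ be the least number of vertices that meet all edges of a simple graph $H$. We use the following consequence of the PCP theorem (see [3,5,6]).

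*There is a constant $\delta\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\phi$ to pairs $(H,K)$, where $H$ has $m$ vertices and maximum degree at most 3, and $K\le m$ is a nonnegative integer. If $\phi$ is satisfiable then $\mathrm{vc}(H)\le K$, and otherwise $\mathrm{vc}(H)\ge K+\delta m$.*

By taking disjoint copies, we may assume that $m\ge|\phi|$.

### 4.2. Transforming vertex cover to RMAPBNET

When $\frac12\in S$, we temporarily allow a second kind of node. An *ideal node* is a root with no random table. It costs $\ln(t/b)$ in state T and $\ln(t/(1-a))$ in state F. Both costs lie in $[0,\ln2]$, and at least one is zero. Ideal nodes are eliminated in Section 4.4.

A *vertex gadget* is a DAG $U$ with a distinguished set $B$ of nodes, called *ports*. An *edge gadget* is a DAG $W$ whose ordinary nodes may have additional parents in two copies of $B$. The graph $G(H)$ is constructed as follows:

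1. For each vertex $u$ of $H$, make a copy $U_u$ of $U$, with ports $B_u$.
2. For each edge $e=uv$ of $H$, make a copy $W_e$ of $W$, attached to $B_u$ and $B_v$.

A *state* of vertex $u$ is an instantiation $y$ of $B_u$. Let $f_u(y)$ be the least cost of the nodes of $U_u$ given $y$. Let $f_u^*=\min_y f_u(y)$, and call $d_u(y)=f_u(y)-f_u^*$ the *excess* of $y$. Let $g_e(y,y')$ be the least cost of the nodes of $W_e$, given the states of the two ends of $e$. Greedy instantiation shows that $f_u^*\le|U|$ and $g_e\le|W|$. We have

$$\mathrm{OPT}=\sum_uf_u^*+\min_{(y_u)}\Bigl[\sum_ud_u(y_u)+\sum_{e=uv}g_e(y_u,y_v)\Bigr]. \tag{2}$$

In all our edge gadgets, the values $g_e(y,y')$ for different pairs $(y,y')$ are independent and identically distributed. We write $g$ for a variable with their common law.

The idea is that each vertex has a few cheap states, and a great many states of excess about $h$. An edge is almost certainly expensive on all of the few pairs of cheap states. A vertex that pays $h$, however, gets many independent draws of the costs of its edges, and one of these draws makes them all nearly free. The vertices that pay will thus form a cover. The tables decide which states play which role, and the reduction never needs to know.

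Formally, let $0<\gamma<\frac12$. A pair of gadgets is a *$\gamma$-pair* if $W$ has the independence property above, and there are a real $h>0$ and positive integers $\Lambda,N$ such that:

- **(G1)** $\Pr(\text{more than $\Lambda$ states have excess}<(1-\gamma)h)\le\gamma$.
- **(G2)** $\Lambda^2\Pr(g<h)\le\gamma$.
- **(G3)** $\Pr(\text{fewer than $N$ states have excess}\le(1+\gamma)h)\cdot\mathbb Eg\le\gamma h$.
- **(G4)** $\mathbb E\min_{i\le N}(g_{i1}+g_{i2}+g_{i3})\le\gamma h$, where the $g_{ij}$ are independent copies of $g$.

**Lemma 1.** *For a $\gamma$-pair, put $z=\mathbb Ef_u^*$. For every $H$ with $m$ vertices and maximum degree at most 3,*

$$\bigl|\mathbb E\,\mathrm{OPT}(G(H))-zm-h\cdot\mathrm{vc}(H)\bigr|\le6\gamma hm .$$

**Proof.** We bound the expectation of the minimum in Eq. (2), first from below.

Call a state *cheap* if its excess is less than $(1-\gamma)h$. Call an edge $e$ *weak* if $g_e(y,y')<h$ for some pair of cheap states of its ends. The tables of $W_e$ are independent of those of the vertex gadgets. So, by (G1) and (G2), an edge is weak with probability at most $2\gamma+\Lambda^2\Pr(g<h)\le3\gamma$. Since $H$ has at most $3m/2$ edges, the number $w$ of weak edges satisfies $\mathbb Ew\le4.5\gamma m$.

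Take any states $(y_u)$. Let $V_1$ be the set of vertices whose state is not cheap, and let $E_1$ be the set of edges with $g_e(y_u,y_v)\ge h$. Every edge meets $V_1$, belongs to $E_1$, or is weak. Hence $\mathrm{vc}(H)\le|V_1|+|E_1|+w$. The bracket in Eq. (2) is therefore at least

$$(1-\gamma)h\,(|V_1|+|E_1|)\ \ge\ (1-\gamma)h\,(\mathrm{vc}(H)-w).$$

The right side does not depend on the states, and its expectation is at least $h\cdot\mathrm{vc}(H)-5.5\gamma hm$.

For the upper bound, fix a minimum vertex cover $C$ and reveal the tables of all vertex gadgets. Give each vertex outside $C$ a state of excess zero. Then process the vertices $u\in C$ in a fixed order. Say that an edge at $u$ is *closed at $u$* if its other end already has a state when $u$ is processed. Each edge is closed at exactly one vertex of $C$, and we reveal its tables only at that time. There are two cases.

1. If $u$ has at least $N$ states of excess at most $(1+\gamma)h$, take the first $N$ of them. Choose the one that minimizes the total cost of the edges closed at $u$. There are at most three such edges, and their costs for these $N$ states are fresh independent copies of $g$. By (G4), the conditional expected cost of these edges is at most $\gamma h$.
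2. Otherwise, give $u$ a state of excess zero. The edges closed at $u$ then have conditional expected cost at most $3\,\mathbb Eg$.

By (G3), the expected contribution of $u$ and the edges closed at it is at most $(1+\gamma)h+\gamma h+3\gamma h$. Summing over $C$ gives at most $h\cdot\mathrm{vc}(H)+5\gamma hm$. ∎

### 4.3. Constructing the gadgets

We now show that, under the hypotheses of the theorem, a $\gamma$-pair exists for every $\gamma\in(0,\frac12)$. The first three cases share an edge gadget.

**Lemma 2.** *Let $\mu$ be nontrivial, and fix $\gamma$, $h$ and $\Lambda$. Suppose that $U^{(1)},U^{(2)},\dots$ are vertex gadgets that eventually satisfy (G1), and that their number of states of excess at most $(1+\gamma)h$ tends to infinity in probability. Then a $\gamma$-pair exists.*

**Proof.** Let $W$ consist of $L$ leaves, each having all the ports of both ends as parents. Different pairs of states select different entries, so the values $g_e(y,y')$ are independent. Each is a sum of $L$ independent copies of $X$, whichever vertex gadget is used.

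Since $\mathbb EX>0$, the law of large numbers lets us fix $L$ so that (G2) holds. A sum of $3L$ copies of $X$ is bounded, and falls below any given positive number with positive probability. We can therefore fix $N$ so that (G4) holds. Finally, (G1) and (G3) hold for $U^{(j)}$ with $j$ large. ∎

**Case (A).** Let

$$h=\min_{p\in S}\Bigl|\ln\frac{p}{1-p}\Bigr| .$$

This is positive because $S$ is closed and avoids $\frac12$. It is finite because a nontrivial $\mu$ has $S\not\subseteq\{0,1\}$.

Let $U^{(j)}$ consist of $j$ ordinary roots, all of them ports. Moving a root with entry $p$ out of its more probable state adds $|\ln(p/(1-p))|\ge h$ to the cost. So only one state has excess below $h$, and (G1) holds with $\Lambda=1$. Independently for each root, the added cost is at most $(1+\gamma)h$ with a fixed positive probability. Lemma 2 applies.

For example, let $\mu$ be uniform on $\{0,\frac14,\frac34,1\}$. Then $G(H)$ consists of the first two layers of Shimony's network, with each node replaced by a block of nodes. Here $h=\ln3$, so each vertex in the cover costs a factor of about 3, as it does in [16].

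From now on assume $\frac12\in S$. The construction above fails, because some roots can be changed at little or no cost. On the other hand, ideal nodes are now available.

**Case (B).** Let $h=|\ln(b/(1-a))|>0$, and let $U^{(j)}$ consist of $j$ ideal nodes, all of them ports. One state has excess zero, $j$ states have excess $h$, and the rest have larger excess. Lemma 2 applies with $\Lambda=1$.

From now on assume also that $a+b=1$. Then $t=b=1-a$, so ideal nodes cost nothing in either state.

**Case (C).** Here 0 is an isolated point of the support of $X$, so $q_0=\Pr(X=0)$ is positive. As $\mu$ is nontrivial, $q_0<1$, and the support of $X$ has a least positive point $h$. Put

$$q_1=\Pr\bigl(h\le X\le(1+\gamma)h\bigr)>0,\qquad \lambda=\ln(2/\gamma),\qquad \Lambda=\lceil4\lambda/\gamma\rceil .$$

Let $U^{(j)}$ consist of $k$ ideal nodes, which are the ports, and $j$ leaves, each a child of all the ports. Choose $k$ so that

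$$\lambda\le2^kq_0^{\,j}<2\lambda .$$

The $2^k$ values $f(y)$ are independent, and each is a sum of $j$ independent copies of $X$.

The number $Z$ of states with $f(y)=0$ is binomial, with mean in $[\lambda,2\lambda)$. Thus $\Pr(Z=0)\le e^{-\lambda}=\gamma/2$, and Markov's inequality gives $\Pr(Z>\Lambda)\le\gamma/2$. When $Z\geq1$, every other state has excess at least $h$. This proves (G1).

Now count the states for which $j-1$ leaves cost zero and the remaining leaf costs between $h$ and $(1+\gamma)h$. Each has excess at most $(1+\gamma)h$. Their number is binomial, with mean

$$2^k\,j\,q_1q_0^{\,j-1}\ \ge\ \lambda q_1j\ \longrightarrow\ \infty .$$

Lemma 2 applies.

**Case (D).** Now $t=1$. Exchanging the names T and F if necessary, assume $\alpha>\beta$. Put $X_T=-\ln\theta$ and $X_F=-\ln(1-\theta)$, so that $X=\min(X_T,X_F)$. As $c\to0$,

$$\Pr(X_T\le c)\sim\kappa_1c^\beta,\qquad \Pr(X_F\le c)\sim\kappa_0c^\alpha,\qquad \Pr(X\le c)\sim\kappa_1c^\beta. \tag{3}$$

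In particular, there are positive constants $\kappa_-,\kappa_+$ with $\kappa_-c^\beta\le\Pr(X\le c)\le\kappa_+c^\beta$ for $0<c\le1$.

We take $\Lambda=1$. In this case $h$ will depend on $N$, so we first build an edge gadget that works at every small scale $h$.

*The edge gadget.* Suppose $h\le1$ and $\kappa_+h^\beta\le\gamma$. Choose an integer $\ell\ge0$ with

$$\gamma/2<2^\ell\kappa_+h^\beta\le\gamma .$$

Let $W$ consist of $\ell$ ideal nodes and one leaf. The parents of the leaf are these ideal nodes and all the ports of both ends. The values $g_e(y,y')$ are independent, and each is the minimum of $2^\ell$ independent copies of $X$. A union bound gives $\Pr(g<h)\le\gamma$, which is (G2).

Put $\kappa=\gamma\kappa_-/(2\kappa_+)$. For $x>0$ with $xh\le1$,

$$\Pr(g>xh)\le\exp\bigl(-2^\ell\kappa_-x^\beta h^\beta\bigr)\le\exp(-\kappa x^\beta).$$

For $xh>1$ the left side is zero. Hence $g/h$ is stochastically dominated by a variable $Y$ with $\Pr(Y>x)=\exp(-\kappa x^\beta)$, whose law does not depend on $h$.

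The variable $Y$ has finite mean and takes arbitrarily small values with positive probability. By dominated convergence, we can fix $N$ such that $\mathbb E\min_{i\le N}(Y_{i1}+Y_{i2}+Y_{i3})\le\gamma$ for independent copies $Y_{ij}$. Then (G4) holds for every admissible $h$. Put

$$\eta=\frac{\gamma}{N(1+\mathbb EY)} .$$

*The vertex gadget.* Let $U$ consist of $N$ disjoint *cells*. A cell has $k$ ideal nodes, one ordinary port, and $M$ leaves. The port and the leaves are children of all $k$ ideal nodes.

Let $C_T$ and $C_F$ be the least costs of a cell with its port in state T and F respectively. Then $C_F$ is the minimum of $2^k$ independent copies of $X_F+X_1+\dots+X_M$, where the summands are independent and each $X_i$ is distributed as $X$. The same holds for $C_T$, with $X_T$ in place of $X_F$.

When independent nonnegative variables with power laws at zero, as in Eq. (3), are added, the sum has a power law at zero whose exponent is the sum of the exponents. (Multiply the Laplace transforms and apply the Tauberian theorem [9, XIII.5].) So there are $A,A'>0$, depending on $M$, such that as $c\to0$,

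$$\Pr\Bigl(X_F+\sum_iX_i\le c\Bigr)\sim Ac^{\omega},\qquad \Pr\Bigl(X_T+\sum_iX_i\le c\Bigr)\sim A'c^{\omega'},$$

where $\omega=M\beta+\alpha$ and $\omega'=M\beta+\beta<\omega$.

Let $h_k=(2^kA)^{-1/\omega}$. Then $h_k\to0$ and $2^kh_k^{\omega'}\to\infty$ as $k\to\infty$. Thus, for every fixed $x>0$,

$$\Pr(C_F>xh_k)\to\exp(-x^\omega),\qquad \Pr(C_T>xh_k)\to0. \tag{4}$$

First fix $M$ so large that

$$\exp\bigl(-(1-\gamma/2)^\omega\bigr)-\exp\bigl(-(1+\gamma/2)^\omega\bigr)>1-\eta .$$

Then, by Eq. (4), fix $k$ so large that $h=h_k$ is admissible for the edge gadget and, with probability at least $1-\eta$,

$$0\le C_T\le\gamma h/2\quad\text{and}\quad(1-\gamma/2)h<C_F\le(1+\gamma/2)h .$$

With probability at least $1-N\eta$, all $N$ cells therefore satisfy $(1-\gamma)h\le C_F-C_T\le(1+\gamma)h$. On that event, only the all-T state has excess below $(1-\gamma)h$, and the $N$ states with a single F have excess at most $(1+\gamma)h$. Since $N\eta\le\gamma$ and $N\eta\,\mathbb Eg\le N\eta h\,\mathbb EY\le\gamma h$, conditions (G1) and (G3) hold. This completes the last case.

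### 4.4. Eliminating the ideal nodes

Let $G'(H)$ be obtained from $G(H)$ by making each ideal node an ordinary node, and giving it $R$ new ordinary roots as parents. These roots have no other children. All tables of $G'(H)$ are $\mu$-random. If there are no ideal nodes, then $G'(H)=G(H)$.

Let $I$ be the number of ideal nodes in $G(H)$, and put $D=|U|+3|W|$. Then $G(H)$ has at most $Dm$ nodes, and each has at most $D$ descendants, counting itself.

**Lemma 3.** *Suppose $\frac12\in S$. For any fixed gadgets and any $\zeta>0$, there is an $R$ such that, for all $H$ of maximum degree at most 3,*

$$0\le\mathbb E\,\mathrm{OPT}(G'(H))-\mathbb E\,\mathrm{OPT}(G(H))-rI\le\zeta m,\qquad\text{where } r=R\,\mathbb EX .$$

**Proof.** Use the same tables for the ordinary nodes of $G(H)$ in both networks. For a formerly ideal node $v$, let $r_v$ be the least total cost of its $R$ roots, so that $\mathbb Er_v=r$. Let $r_v+\psi_v(x)$ be the least total cost of $v$ and its roots when $v$ is in state $x$. Then $\mathrm{OPT}(G'(H))-\sum_vr_v$ is the optimum of $G(H)$ with the costs of each ideal node $v$ replaced by $\psi_v$.

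All entries lie in $[a,b]$, so $\psi_v(x)$ is at least the ideal cost of $x$. This gives the lower bound.

For $\xi>0$, call $v$ *accurate* if $\psi_v$ exceeds the ideal cost by at most $\xi$ in both states. We claim that $v$ is accurate with probability tending to 1 as $R\to\infty$.

Start with all $R$ roots in their more probable states, and change only root $j$. Since $\frac12\in S$, this adds at most $\xi/2$ to the cost of the roots with a fixed positive probability. The change also selects an entry $\theta$ of the table of $v$. Different $j$ select different entries, and these entries are independent of the roots' tables. Since $b\in S$, we have $\ln(b/\theta)\le\xi/2$ with a fixed positive probability. We thus have $R$ independent trials, and a single success gives the required bound on $\psi_v(T)$. State F is treated in the same way, using $a\in S$. This proves the claim.

Now take an optimal instantiation of $G(H)$. Reset each inaccurate node $v$ to a state minimizing $\psi_v$, and reset all its proper descendants greedily, in topological order. Each reset node costs less than 1. An accurate node costs at most $\xi$ more than before, and all other costs are unchanged. The expected increase is at most

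$$Dm\bigl(\xi+D\Pr(v\text{ is inaccurate})\bigr).$$

This is at most $\zeta m$ if we take $\xi$ small and then $R$ large. ∎

### 4.5. Completing the proof

Take a $\gamma$-pair with $\gamma=\delta/50$. If it has ideal nodes, apply Lemma 3 with $\zeta=\gamma h$. Otherwise put $R=r=0$. These choices depend only on $\mu$, and are built into the reduction.

Given $\phi$, compute $(H,K)$ as in Section 4.1, and output $G'(H)$. Its degrees are bounded by a constant, and its size satisfies $m\le n\le(R+1)Dm$. Its depth is 2 in Case (A), 3 in Cases (B) and (C), and 4 in Case (D). By Lemmas 1 and 3,

$$\bigl|\mathbb E\,\mathrm{OPT}-zm-rI-h\cdot\mathrm{vc}(H)\bigr|\le7\gamma hm\le\delta hm/7. \tag{5}$$

Replacing the table of one node changes OPT by at most $D+1$. Indeed, we can reset that node and its descendants greedily, at cost less than 1 each, while their previous costs were nonnegative.

McDiarmid's inequality [12] concerns a function of $n$ independent arguments that changes by at most $c$ when one argument changes. It says that a deviation of $x$ or more from the mean, in a given direction, has probability at most $\exp(-2x^2/(nc^2))$. Apply it to the $n$ tables, with $c=D+1$ and $x=\delta hm/14$, and put

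$$\Theta=zm+rI+h(K+\delta m/2).$$

Since $\frac12-\frac17-\frac1{14}>\frac14$, Eq. (5) gives the following, except with probability $e^{-\Omega(n)}$:

$$\mathrm{OPT}\le\Theta-\delta hm/4\ \text{ if $\phi$ is satisfiable},\qquad \mathrm{OPT}\ge\Theta+\delta hm/4\ \text{ otherwise.}$$

It remains to specify the threshold. We have

$$t^ne^{-\Theta}=t^n\,(e^{-z-h\delta/2})^m\,(e^{-r})^I\,(e^{-h})^K .$$

The four bases are constants, and the four exponents are integers of size $O(m)$. Replace the bases by sufficiently close fixed rationals. This gives a rational $\tau$, computable in polynomial time, that is within a factor $e^{\delta hm/8}$ of $t^ne^{-\Theta}$. By Eq. (1), the theorem follows for a sufficiently small $\varepsilon>0$. ∎

## 5. Corollaries and other results

We first state the consequence for algorithms. Call $\mu$ *samplable* if the first $j$ binary digits of a sample can be generated in time polynomial in $j$, with statistical error at most $2^{-j}$. An algorithm may read as many digits of the entries as its running time allows.

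**Corollary 1.** *Let $\mu$ be samplable and satisfy the hypotheses of the theorem, and let $c$ be any constant. Unless NP = RP, there is no randomized polynomial-time algorithm that, on every DAG obeying the theorem's degree and depth bounds, finds an instantiation $x$ with*

$$P(x)\ge e^{-\varepsilon n/2}\max_{x'}P(x')$$

*with probability at least $n^{-c}$ over the tables and its own coins.*

**Proof.** Given a sufficiently long $\phi$, construct the graph and $\tau$. Run the algorithm on $n^{c+1}$ independent samples of the tables, generated to enough digits that the statistical error is negligible. Evaluate the probability of each answer to within $\tau/10$. This needs only $O(n)$ digits of each entry, since $\tau\ge e^{-O(n)}$. Accept if some computed value is at least $\tau$.

If $\phi$ is satisfiable, each trial accepts with probability at least $n^{-c}-e^{-\varepsilon n}$. Otherwise each trial accepts with probability at most $e^{-\varepsilon n}$. Hence NP $\subseteq$ BPP, which implies NP = RP [13]. ∎

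Together with the greedy algorithm of Section 2, this classifies all finite sets of probabilities.

**Corollary 2.** *Let $Q\subset[0,1]$ be a nonempty finite set of rationals. If $Q\subseteq\{p,1-p\}$ for some $p$, a MAP of every network with entries in $Q$ can be found in linear time. Otherwise there is a constant $\Delta$ such that, unless NP = RP, no polynomial-time algorithm finds a MAP for an inverse-polynomial fraction of the $Q$-valued tables of every DAG with degrees at most $\Delta$ and depth at most 3.*

The hard case includes the multiples of $2^{-j}$ in $[0,1]$, for each fixed $j\ge1$.

Shimony's networks have in-degree and out-degree 2. With random tables, no single bound on the out-degree can serve for all $Q$. To see this, fix $d$ and take $Q=\{\frac34,\frac34+\eta\}$, with a rational $\eta\in(0,\frac14)$ so small that $3(1-4\eta)^d\ge1$. Changing a node from F to T multiplies its own factor by at least 3, and the factor of each child by at least $1-4\eta$. So the all-T instantiation is a MAP whenever the out-degree is at most $d$, although $Q$ falls in the hard case of Corollary 2.

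In-degree 2 can be recovered if the roots are allowed more states.

**Corollary 3.** *Let $\mu$ be nontrivial and satisfy (C). The conclusion of the theorem holds for networks of depth 2, in-degree 2 and bounded out-degree, in which the roots have a fixed number of equally probable states and the leaves are binary with $\mu$-random tables.*

**Proof.** Use the gadgets of Case (C), but replace the $k$ ports of each vertex by one root with $2^k$ equally probable states. That case used the assumptions $\frac12\in S$ and $a+b=1$ only to make all port states free of cost. Here the roots contribute the same factor $2^{-km}$ to every instantiation, so they can be assigned cost zero. Lemma 3 is not needed, and Section 4.5 applies with $2^{-km}t^{n-m}$ in place of $t^n$. ∎

The same argument applies to Markov networks, given as products of factors in which several factors may share a scope. Let all factor entries be drawn independently and uniformly from a fixed finite set of at least two positive rationals. Assign an entry $w$ the cost $\ln(w_{\max}/w)$, which takes the role of $X$. In the gadgets of Case (C), let the ports be binary variables, and replace each leaf by a factor on its parents. The costs are bounded, so Lemmas 1 and 2 and the concentration argument go through. The theorem therefore holds for the unnormalized product, with scopes of bounded size and variables of bounded degree. Corollary 1 holds as well, because normalization does not affect ratios.

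For parity factors, a short direct version of the argument gives scopes of size at most 3.

**Proposition.** *There is a polynomial-time map from 3-CNF formulas to thresholds and left-hand sides of linear systems over $\mathbb F_2$, with at most three variables per equation and boundedly many equations per variable, that has the following property. For all but an exponentially small fraction of the right-hand sides, the least number of violated equations is at most the threshold if the formula is satisfiable. Otherwise it exceeds the threshold by a constant fraction of the number of equations.*

**Proof.** Take $(H,K)$ as in Section 4.1, and fix $L$ with $\frac32\cdot2^{-L}\le\delta/4$. For each vertex $u$ and each nonempty set $A\subseteq\{(e,i):u\in e,\ 1\le i\le L\}$, introduce a variable $x_{u,A}$, and an equation whose left side is $x_{u,A}$ alone. For each edge $e$ and each $i\le L$, introduce an equation, indexed by $(e,i)$, with left side

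$$\sum_{u\in e}\ \sum_{A\ni(e,i)}x_{u,A}.$$

Choose all right-hand sides at random, and start from the assignment that satisfies the one-variable equations. Call an edge *live* if one of its $L$ equations is violated. Edges are live independently, with probability $1-2^{-L}$.

Changing $x_{u,A}$ violates its own equation and toggles exactly the edge equations indexed by $A$. So one change at each vertex of a cover repairs all the edges. Conversely, in any assignment, each live edge has a violated equation or a changed variable at one of its ends. The optimum is therefore exactly the vertex cover number of the live subgraph. By the Chernoff bound, it lies between $\mathrm{vc}(H)-\delta m/2$ and $\mathrm{vc}(H)$, except with probability $e^{-\Omega(m)}$. We take $K$ as the threshold.

Finally, split each long equation into a chain of three-variable equations linked by new variables, each with its own random right-hand side. The sum of these right-hand sides is uniform, and serves as that of the long equation. The least number of violations in the chain is 0 if the long equation holds, and 1 otherwise. The optimum is thus unchanged, and there are $O(m)$ equations. ∎

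This does not conflict with the semirandom algorithms of [4,7,11], which need many more constraints than variables. It shows that at bounded degree, hardness does not require the structure and the signs to be chosen together.

Our classification of continuous distributions is incomplete. The uniform distribution on $[0,1]$, and more generally Beta$(\alpha,\alpha)$, satisfies none of (A)–(D). The theorem does cover the uniform distribution on $[0,1-\eta]$ for every $\eta\in(0,1)$, and on every dyadic grid. However, its constants deteriorate as these approach the uniform distribution on $[0,1]$, so we cannot pass to the limit. We leave that case open, along with the question of in-degree 2 when all nodes are binary.
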